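\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Approximation of Orthonormal Matrices with a Few Householder Reflectors: A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A product of $h$ Householder reflectors acts on a vector of size $n$ in $O(nh)$ operations, so such products are cheap substitutes for dense orthonormal matrices. Let $\bU$ be a real orthonormal matrix and let $n_-$ be the number of negative eigenvalues of $\bU+\bU^T$. Rusu gave a formula for the smallest Frobenius error with which $n_-$ reflectors approximate $\bU$. We derive this formula in a few lines from the spectral theorem for symmetric matrices. A product of $h$ reflectors leaves $n-h$ dimensions untouched, and the error on those dimensions already gives the sharp bound. The proof establishes optimality among all products of at most $n_-$ reflectors. Contrary to a claim that accompanies the formula, longer products can do better, and we determine the minimum error for every number of reflectors.
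\end{abstract}

\section{Introduction}

Multiplying a vector by a dense orthonormal matrix of size $n$ costs $O(n^2)$ operations. The Fourier and wavelet transforms avoid this cost because they factor into simple pieces. For a general orthonormal matrix, one can look instead for a nearby matrix that has a short factorization.

Householder reflectors \cite{Householder} suit this purpose, since each one is applied in $O(n)$ operations. Their exact factorization theory is classical: every real orthonormal $\bU$ is a product of at most $n$ reflectors \cite{Cartan}, and the least possible number is $\rank(\bU-\bI)$ \cite{Scherk}.

The approximation problem was studied by Rusu \cite{Rusu}. His main result on it \cite[Result 2]{Rusu} states that the best approximation has $n_-$ reflectors, one for each negative eigenvalue of $\bU+\bU^T$, and gives its error in closed form. The derivation diagonalizes $\bU$ over the complex numbers, treats real and non-real eigenvalues separately, solves for the reflector vectors, and follows the spectrum as they are applied one at a time. It does not compare the outcome with an arbitrary product of reflectors. Dash and Siripuram \cite{Dash} analyzed a greedy procedure of the same kind, also by following the spectrum. They showed that it finds a shortest exact factorization and gave an upper bound on its error when it is stopped early. We know of no earlier proof of the matching lower bound.

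In this paper we prove Rusu's result directly (Result 1). A single identity for orthogonal projectors gives both the lower bound and the error of the optimal matrix. The proof uses no complex numbers, no cases according to the type of eigenvalue, no formulas for the individual reflectors in terms of eigenvectors, and no variational theorem. Its ingredients are known. Testing the error on a subspace is the idea behind the Eckart--Young theorem \cite{EY}, the fixed subspace of a product of reflectors is used in \cite{Scherk,Dash}, and the factorization step is Cartan's induction \cite{Cartan}. We write all of them out.

One point in the original statement needs correction. The approximation with $n_-$ reflectors is the best among products of \emph{at most} $n_-$ reflectors, and one more reflector cannot improve it. Read as a claim about all numbers of reflectors, as the discussion in \cite[Section II-D]{Rusu} suggests, the statement is false, even if only numbers much smaller than $n$ are allowed. Result 2 replaces that claim with the exact minimum for every $h$. We do not treat the average-case bounds of \cite{Rusu} or its algorithm for symmetric matrices.

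Section II contains the two results and their proofs. Section III describes how the error depends on $h$ and gives the counterexample.

\section{Approximations of orthonormal matrices}

We first fix the notation, then prove the result for $n_-$ reflectors, and then pass to an arbitrary number of reflectors.

\subsection{The factorization problem}

For a nonzero $\bu\in\mathbb{R}^n$, the Householder reflector along $\bu$ is
\[
\bH(\bu)=\bI-2\bu\bu^T/\|\bu\|_2^2 .
\]
It negates $\bu$ and fixes every vector orthogonal to $\bu$. Thus $\bH(\bx-\by)$ exchanges any two distinct vectors $\bx,\by$ of equal length.

Given $\bU\in\mathbb{R}^{n\times n}$ with $\bU^T\bU=\bI$ and an integer $h\ge 0$, the problem \cite[Eq.~(6)]{Rusu} is to find
\begin{equation}
e_h=\min_{\bu_1,\dots,\bu_h}\|\bU-\bH(\bu_h)\cdots\bH(\bu_1)\|_F^2 ,
\label{eq:problem}
\end{equation}
where the empty product is $\bI$.

Let $\bZ=\bU+\bU^T$ have eigenvalues $z_1\le\dots\le z_n$ and orthonormal eigenvectors $\bv_1,\dots,\bv_n$. These eigenvalues lie in $[-2,2]$. Let $n_-$ of them be negative and put $n_+=n-n_-$, so zero eigenvalues are allowed and are counted in $n_+$. Since $(\bU-\bI)^T(\bU-\bI)=2\bI-\bZ$, every orthogonal projector $\bP$ satisfies
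\begin{equation}
\|(\bU-\bI)\bP\|_F^2=2\rank\bP-\sum_{k=1}^n z_k\|\bP\bv_k\|_2^2 .
\label{eq:identity}
\end{equation}

\subsection{Unconstrained Householder reflectors}

\noindent\textbf{Result 1.} Let $\bU$ be any real orthonormal matrix. Every product $\bW$ of $h\ge0$ reflectors satisfies
\begin{equation}
\|\bU-\bW\|_F^2\ \ge\ 2(n-h)-\sum_{k>n_-}z_k ,
\label{eq:lower}
\end{equation}
and equality holds for some product of exactly $n_-$ reflectors. Hence the best approximation by at most $n_-$ reflectors uses all $n_-$ of them, and its error is
\begin{equation}
e_{n_-}=2n_+-\sum_{k>n_-}z_k .
\label{eq:main}
\end{equation}
This error is zero if and only if $z_k=2$ for all $k>n_-$.

\noindent\textit{Proof.} Let $\bP$ project onto the orthogonal complement of the $h$ reflector vectors of $\bW$. Then $\rank\bP\ge n-h$ and $\bW\bP=\bP$, so
\begin{equation}
\|\bU-\bW\|_F^2\ge\|(\bU-\bW)\bP\|_F^2=\|(\bU-\bI)\bP\|_F^2 .
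\label{eq:test}
\end{equation}
Since $0\le\|\bP\bv_k\|_2^2\le1$, identity \eqref{eq:identity} gives \eqref{eq:lower}.

For equality, let $\bP_+$ project onto the span of the $\bv_k$ with $k>n_-$, and put
\[
\bW_\star=\bU(\bI-\bP_+)+\bP_+ .
\]
The matrix $\bU$ commutes with $\bZ$, hence with its spectral projector $\bP_+$, so $\bW_\star$ is orthonormal. Also $\bU-\bW_\star=(\bU-\bI)\bP_+$, so by \eqref{eq:identity} the error of $\bW_\star$ is the right side of \eqref{eq:main}.

It remains to count the reflectors in $\bW_\star$. If $\bQ$ is orthonormal and $\bQ\bx\ne\bx$, then $\bH(\bQ\bx-\bx)\bQ$ fixes $\bx$. It also fixes every $\by$ fixed by $\bQ$, because $\by^T\bQ\bx=(\bQ\by)^T\bQ\bx=\by^T\bx$. So one reflector enlarges the fixed space of any orthonormal $\bQ\neq\bI$. As $\bW_\star$ already fixes $n_+$ dimensions, at most $n_-$ such steps reduce it to $\bI$. Thus $\bW_\star$ is a product of at most $n_-$ reflectors, and fewer would contradict \eqref{eq:lower}. \hfill$\blacksquare$

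This completes the proof of Rusu's result. Nothing below is needed for it.

\noindent\textbf{Remark (uniqueness).} The matrix $\bW_\star$ is the only minimizer among products of at most $n_-$ reflectors. Indeed, a minimizer $\bW$ has $h=n_-$, and equality in \eqref{eq:lower} forces $\rank\bP=n_+$ and $\bP\bv_k=\mathbf{0}$ for $k\le n_-$. Hence $\bP=\bP_+$. Equality in \eqref{eq:test} gives $(\bU-\bW)(\bI-\bP_+)=\mathbf{0}$, which together with $\bW\bP_+=\bP_+$ means $\bW=\bW_\star$. \hfill$\blacksquare$

\noindent\textbf{Remark (constrained reflectors).} If the reflector vectors must be mutually orthogonal, then $\bW$ is symmetric and
\[
\|\bU-\bW\|_F^2=2n-\sum_{k=1}^n z_k\,\bv_k^T\bW\bv_k\ge 2n-\sum_{k=1}^n|z_k| .
\]
Equality holds for the vectors $\bv_1,\dots,\bv_{n_-}$. This is \cite[Result 1]{Rusu}. \hfill$\blacksquare$

\subsection{An arbitrary number of reflectors}

For general $h$ the determinant matters, since a product of $h$ reflectors has determinant $(-1)^h$. Define
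\[
t_h=\sum_{k>h}(2-z_k),
\]
with the convention that $z_k=2$ for $k>n$.

We use the real normal form of an orthonormal matrix \cite[Section 2.5]{HJ}: $\mathbb{R}^n$ is an orthogonal sum of $\bU$-invariant \emph{blocks}, each of which is either a line on which $\bU=\pm1$ or a plane on which $\bU$ is a rotation by an angle $\theta\in(0,\pi)$. On these blocks $\bZ$ is the scalar $\pm2$ or $2\cos\theta$, respectively.

\noindent\textbf{Result 2.} For every real orthonormal $\bU$ and every $h\ge0$,
\begin{equation}
e_h=\begin{cases}
t_h, & \text{if }\det\bU=(-1)^h,\\
4+t_{h+1}, & \text{otherwise.}
\end{cases}
\label{eq:all}
\end{equation}

\noindent\textit{Proof.} We first show that $e_h\ge t_h$ for all $h$. This is trivial for $h\ge n$. For $h<n$, take $\bW$ and $\bP$ as in \eqref{eq:test} and put $p_k=\|\bP\bv_k\|_2^2\in[0,1]$, so that $\sum_k p_k=\rank\bP\ge n-h$. By \eqref{eq:identity}, \eqref{eq:test} and the ordering of the $z_k$,
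\[
\begin{aligned}
&\|\bU-\bW\|_F^2-t_h\\
&\quad\ge\sum_{k\le h}(2-z_k)p_k-\sum_{k>h}(2-z_k)(1-p_k)\\
&\quad\ge(2-z_{h+1})\big(\rank\bP-(n-h)\big)\ \ge\ 0 .
\end{aligned}
\]
This is the usual argument for Fan's trace inequality \cite{Fan}.

Next let $\det\bU\ne(-1)^h$ and let $\bW$ be a product of $h$ reflectors. The orthonormal matrix $\bW^T\bU$ has determinant $-1$, so by the normal form it has the eigenvalue $-1$, a fact also used in \cite{Dash}. Choose a unit vector $\bx$ with $\bU\bx=-\bW\bx$. The product $\bW\bH(\bx)$ of $h+1$ reflectors agrees with $\bU$ on $\bx$ and with $\bW$ on $\bx^\perp$. Since $\|(\bU-\bW)\bx\|_2^2=4$, we get
\[
\|\bU-\bW\|_F^2=4+\|\bU-\bW\bH(\bx)\|_F^2\ge4+t_{h+1}.
\]

To attain these bounds, go through the blocks in increasing order of the value of $\bZ$, omitting the lines fixed by $\bU$. For a line, record the reflector along it. For a plane, choose a unit vector $\bv$ in it and record $\bH(\bv)$ and then $\bH(\bv+\bU\bv)$. These two reflectors, applied in that order, rotate the plane and send $\bv$ to $\bU\bv$, so their product agrees with $\bU$ there. We obtain a list $\bU_1,\dots,\bU_r$ with $\bU=\bU_r\cdots\bU_1$, where $r=\rank(\bU-\bI)$. Put $\bW_h=\bU_h\cdots\bU_1$ for $h\le r$.

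If the first $h$ reflectors make up whole blocks, then $\bW_h$ equals $\bU$ on those blocks and $\bI$ on the others, so its error is $t_h$. As $t_h\le 4+t_{h+1}$, the lower bounds give \eqref{eq:all} for either sign of $\det\bU$.

Otherwise $\bU_h$ is the first reflector of a plane, so $r-h$ is odd and $\det\bU\neq(-1)^h$. On that plane $\bU-\bW_h=(\bU_{h+1}-\bI)\bU_h$, which has squared norm $4$. The later blocks contribute $t_{h+1}$, and \eqref{eq:all} follows.

Finally, for $h>r$ append $h-r$ copies of one reflector to the list. The error is $0$ if $h-r$ is even and $4$ if it is odd, which again matches \eqref{eq:all}. \hfill$\blacksquare$

\noindent\textbf{Remark (the greedy procedure).} Start from $\bR=\bU$. While $\bR\ne\bI$, multiply $\bR$ on either side by $\bH(\bu)$, where $\bu$ is a unit eigenvector for the smallest eigenvalue $z$ of $\bR+\bR^T$. The current approximation error is $\|\bR-\bI\|_F^2$. This is the procedure of \cite{Dash}, and that of \cite{Rusu} without its stopping rule.

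If $z=-2$, then $\|\bR\bu+\bu\|_2^2=2+z=0$, and the step makes $\bR$ the identity on the line through $\bu$. Otherwise $|z|<2$, and $\bR^2\bu=z\bR\bu-\bu$ shows that $\bu$ and $\bR\bu$ span an invariant plane on which $\bR$ is a rotation. The step turns this rotation into a reflection. The smallest eigenvalue is then $-2$ and simple, so the next step makes $\bR$ the identity on the plane. In both cases nothing changes on the orthogonal complement.

The procedure therefore clears blocks in the order used in the proof of Result 2, and its error after $h\le r$ steps is $e_h$. It is globally optimal among products of exactly $h$ reflectors. \hfill$\blacksquare$

\section{Results on the number of reflectors}

Formula \eqref{eq:all} explains the role of $n_-$. It gives
\[
e_{h+1}-e_h=\begin{cases}
z_{h+1}+z_{h+2}, & \text{if }\det\bU=(-1)^h,\\
-4, & \text{otherwise.}
\end{cases}
\]
The eigenvalues of $\bZ$ in $(-2,0)$ come in pairs, so $\det\bU=(-1)^{n_-}$. If $h<n_-$ and $\det\bU=(-1)^h$, then $h+2\le n_-$ and the difference is negative. At $h=n_-$ it is nonnegative. Hence
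\[
e_0>e_1>\dots>e_{n_-}\le e_{n_-+1},
\]
and $n_-$ is the first point at which one more reflector fails to help. However, $e_r=0$. So $n_-$ is the best choice among all $h$ only when the error \eqref{eq:main} is already zero.

For example, take any $n\ge3$ and let $\bU$ be block diagonal, with blocks $-1$, the plane rotation by $\pi/3$, and the identity of size $n-3$. The spectrum of $\bZ$ is $-2,1,1,2,\dots,2$, so $n_-=1$, and
\[
e_0=6,\qquad e_1=2,\qquad e_2=4,\qquad e_3=0 .
\]
The value $e_1=2$ agrees with \eqref{eq:main}, yet three reflectors represent $\bU$ exactly, however large $n$ is.

Because $\bH(\bu)^2=\bI$, we always have $e_{h+2}\le e_h$. With a budget of at most $h\ge1$ reflectors, the smallest error is therefore $\min(e_{h-1},e_h)$.

\section{Conclusions}

Among products of at most $n_-$ reflectors, the best Frobenius approximation of a real orthonormal $\bU$ keeps $\bU$ on the negative spectral subspace of $\bU+\bU^T$ and is the identity on its complement. Optimality follows by measuring the error on the subspace that the reflectors leave fixed. The same measurement, together with a determinant argument and the real normal form, gives the minimum error for every number of reflectors.

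\end{document}
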